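\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[top=3cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\br}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\textbf{Stochastic approximation under Gaussian long memory:
fractional Ornstein--Uhlenbeck limits of both kinds and exact
Berry--Ess\'een rates}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the projected Robbins--Monro algorithm in $\R^d$ with steps
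$n^{-\beta}$, $0<\beta\le1$, when the responses depend on a stationary
Gaussian sequence with Hurst index $H\in(\frac12,1)$. The mean field is
strongly monotone at the root, and the conditional mean and covariance of
the responses are regular. The responses themselves may be nonlinear and
discontinuous. We prove that the rescaled error converges to a fractional
Ornstein--Uhlenbeck process of the first kind if $\beta<1$, and of the
second kind if $\beta=1$. Under a nondegeneracy condition we obtain
one-term Edgeworth expansions for linear functionals of the error. The
Kolmogorov distance to the normal law is $O(n^{-\beta(1-H)})$ for the last
iterate and, if $\frac12<\beta<1$, $O(n^{-(2\beta-1)(1-H)})$ for the
Polyak--Ruppert average. Both orders are exact unless explicit constants
vanish. For $\beta=1$ the gain must exceed explicit thresholds. Finally,
for sequences with a regular spectral density, we show that Polyak--Ruppert
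averaging is not efficient, and that an average with weights depending on
$H$ is locally asymptotically minimax among all sequential procedures.
\end{abstract}

\section{Introduction}

Let $B^H$ be a fractional Brownian motion with $H\in(\frac12,1)$. The
fractional Ornstein--Uhlenbeck process (fOU) of the second kind solves
\begin{equation}\label{fou2}
dX_t=-\alpha X_t\,dt+dY^{(1)}_t,\qquad
Y^{(1)}_t=\int_0^te^{-s}\,dB^H_{He^{s/H}} .
\end{equation}
It was introduced in \cite{KS} through the Lamperti transformation. The fOU
of the first kind \cite{CKM} solves the same equation with $B^H$ in place
of $Y^{(1)}$. Estimators of $\alpha$ in \eqref{fou2} are studied in
\cite{AM,AV}. Balde, Belfadli and Es-Sebaiy \cite{BBE} proved a
Berry--Ess\'een bound of order $T^{-1/2}$ for the least squares estimator,
and \cite{EC} contains recent bounds for discrete data.

In these works the model \eqref{fou2} is postulated. We show that it arises
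on its own: it is the error of the Robbins--Monro algorithm \cite{RM} run
on long-memory data, and $\alpha$ is determined by the slope at the root.
We then answer the Berry--Ess\'een question for the algorithm itself, which
is nonlinear and does not belong to a finite sum of Wiener chaoses.

The algorithm is
\begin{equation}\label{RM}
x_{k+1}=\Pi(x_k-\gamma_kY_k),\qquad \gamma_k=k^{-\beta},\quad 0<\beta\le1,
\end{equation}
where $\Pi$ is the projection on a compact convex set $\cD\subset\R^d$ and
$x_1\in\cD$ is fixed. Any constant gain is included in the response $Y_k$.
The law of $Y_k$ depends on $x_k$ and on $\xi_k$, where $\xi$ is an
unobserved stationary Gaussian sequence whose covariance decays like
$k^{2H-2}$. The target is the root $\theta$ of the mean response $h$. Let
$A=\nabla h(\theta)$, and let $c_*$ be the least real part of an eigenvalue
of $A$. Under the regularity and monotonicity assumptions (A1)--(A3) of
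Section 2, we prove the following.

\medskip\noindent\emph{Scaling limits (Theorem \ref{T1}).} The error has
scale $\gamma_n^{1-H}$. If $\beta<1$, the limit is the fOU of the first
kind. If $\beta=1$ and $c_*>1-H$, the limit in logarithmic time is the
stationary fOU of the second kind with
\[
\alpha=\frac{A-(1-H)I}{H}.
\]
The two kinds coincide at $H=\frac12$, so the classical theory does not see
this dichotomy.

\medskip\noindent\emph{Exact Berry--Ess\'een rates (Theorems \ref{T2} and
\ref{T3}).} Let $\ell\in\R^d$ be a direction with positive limit variance,
and let $s_n^2$ be the variance of the linearized recursion in that
direction. Assume the nondegeneracy condition (A4), and $c_*>\frac32-H$ if
$\beta=1$. Then, uniformly in $z$,
\[
P\big(\ell\cdot(x_n-\theta)\le s_nz\big)=\Phi(z)
-\gamma_n^{1-H}\big(q_0+q_2(z^2-1)\big)\phi(z)+o(\gamma_n^{1-H}),
\]
where $\Phi$ and $\phi$ are the standard normal distribution function and
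density, and $q_0,q_2$ are explicit. Thus the Kolmogorov distance is of the
order of the estimation error itself. For the averaged iterate with
$\frac12<\beta<1$, the corresponding order is $n^{-(2\beta-1)(1-H)}$.

\medskip\noindent\emph{Efficiency (Theorem \ref{T4}).} Under a further
condition on the spectral density of $\xi$, we find the local asymptotic
minimax risk over all sequential designs and estimators. The
Polyak--Ruppert average misses it for every $H>\frac12$. A weighted average
attains it; the weights use $H$ but not $h$.

\medskip
Binary responses, as in the original quantile problem of \cite{RM}, are
covered. We do not treat directions in which the limit variance vanishes,
nor studentized statistics.

We now compare with earlier work. For martingale and weakly dependent noise
the classical Ornstein--Uhlenbeck limit is treated in \cite{KY}, and the
efficiency of averaging is due to \cite{Ru,PJ}. Transferring limit theorems
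from the noise to the iterates is an old idea, see \cite{Be}, and Theorem
\ref{T1} is of this type. Berry--Ess\'een bounds are known for independent
data \cite{SZ} and for Markovian data \cite{CQZ}. Our rate for the average
formally reduces at $H=\frac12$ to the rate $n^{1/2-\beta}$ of \cite{SZ}.
For long-memory noise, \cite{AB} studies convergence of the algorithm,
\cite{KoS} gives almost sure rates for linear recursions, and \cite{CYOB}
gives finite-time mean square bounds. To our knowledge, no rate of normal
approximation and no efficient algorithm were known in this setting. For
non-recursive statistics of long-memory data, reduction to the first
Hermite terms goes back to \cite{Ta}; see \cite{Ber,KSu} for
$M$-estimators. The weights in Theorem \ref{T4} are those of the best
linear estimator of a mean \cite{Ad,NVV}.

The proofs have three ingredients. A discrete form of Young's integration
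argument \cite{Yo} expands the algorithm to second order without any mixing
condition. A rescaling of the martingale part makes its conditional
variances functions of $\xi$ alone, which is what allows discontinuous
responses. The remaining Gaussian functional is treated by the method of
Nourdin and Peccati \cite{NP09}.

Section 2 lists the assumptions and the tools we quote. Section 3 contains
the expansion of the algorithm and its scaling limits, Section 4 the
Berry--Ess\'een theorems, and Section 5 the efficiency theorem.

\section{Preliminaries}

Throughout, $H\in(\frac12,1)$ and
\[
\nu=1-H,\qquad \mu=\min(2\nu,\tfrac12),\qquad\text{so that }0<\nu<\mu .
\]
We always assume (A1)--(A3).

\begin{itemize}
\item[(A1)] $(\xi_k)_{k\in\mathbb Z}$ is a centered stationary Gaussian
sequence in $\R^{d'}$. Its covariance $\rho(k)=E[\xi_k\xi_0^\top]$
satisfies $\rho(0)=I$ and $|k|^{2\nu}\rho(k)\to H(2H-1)\Lambda$ as
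$|k|\to\infty$, for some matrix $\Lambda$.

\item[(A2)] Given $\cG_k=\sigma(\xi,Y_1,\dots,Y_{k-1})$, which contains the
whole sequence $\xi$, the response $Y_k$ has law
$\mathsf P(x_k,\xi_k;\cdot)$ for a fixed Markov kernel $\mathsf P$. The
mean $g(x,v)$ of $\mathsf P(x,v;\cdot)$ is of class $C^3$. Its derivatives
up to order three, and each absolute moment of $\mathsf P(x,v;\cdot)$, grow
at most polynomially in $v$, uniformly in $x\in\cD$. The covariance of
$\mathsf P(x,v;\cdot)$ is $\Sigma\Sigma^\top(x,v)$, where
\[
|\Sigma(x,v)-\Sigma(x',v')|\le C(1+|v|+|v'|)^C(|x-x'|+|v-v'|).
\]

\item[(A3)] The function $h(x)=Eg(x,\xi_0)$ vanishes at an interior point
$\theta$ of $\cD$, and $h(x)\cdot(x-\theta)\ge\kappa|x-\theta|^2$ on $\cD$
for some $\kappa\in(0,\frac12)$.
\end{itemize}
In Section 4 we add:
\begin{itemize}
\item[(A4)] The matrix $\Omega=E\,\Sigma\Sigma^\top(\theta,\xi_0)$ is
either zero or invertible.
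\end{itemize}

By (A3), $c_*\ge\kappa>0$. Put $\bar g(x,m)=Eg(x,m+\xi_0)$. Its first
derivatives at $(\theta,0)$ are $A=\bar g_x$ and $G:=\bar g_m$. Its second
derivatives there are bilinear maps $\bar g_{xx},\bar g_{xm},\bar g_{mm}$,
and we set
\[
\mathcal Q(y,m)=\tfrac12\bar g_{xx}(y,y)+\bar g_{xm}(y,m)
+\tfrac12\bar g_{mm}(m,m).
\]

Constants $C$ may depend on the model and on the exponents in use, but not
on time. We write $X_n\prec b_n$ if $\|X_n\|_p\le C_{p,\epsilon}n^\epsilon
b_n$ for all $p<\infty$ and $\epsilon>0$, uniformly in any other indices.
This relation is preserved by sums, by finite products, and by maxima over
polynomially many indices. The letter $Z$ denotes a standard normal
variable independent of everything else.

We use the Malliavin derivative $D$ and the Ornstein--Uhlenbeck generator
$L$ on the Gaussian space of $(\xi,Z)$; see \cite{NP,Nu}. Put
$\br{F}{F'}=\langle DF,-DL^{-1}F'\rangle$. Let $f_z$ be the bounded
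solution of $f'(x)-xf(x)=1_{\{x\le z\}}-\Phi(z)$, so that
$|f_z|,|f_z'|\le1$. If $F\in\mathbb D^{1,2}$ is centered and $z$ is not an
atom of $F$, then $E\br FF=EF^2$ and
\begin{equation}\label{stein}
P(F\le z)-\Phi(z)=E\big[f_z'(F)(1-\br FF)\big],\qquad
E[Zf_z'(Z)]=\tfrac13(z^2-1)\phi(z);
\end{equation}
see \cite{NP09}.

We say that $\chi:\R^{d'}\to\R$ has \emph{rank at least one} if
$E\chi(\xi_0)=0$, and \emph{rank at least two} if also
$E\nabla\chi(\xi_0)=0$.

\begin{lemma}\label{Lgauss}
Let $i\in\{1,2\}$. Suppose that $\chi$ has rank at least $i$, and weak
derivatives of polynomial growth up to order $i$. Then for $p\ge2$ and all
finite families of real numbers $b_k$,
\[
\Big\|\sum_kb_k\chi(\xi_k)\Big\|_p^2\le C\|\nabla^i\chi(\xi_0)\|_p^2
\sum_{j,k}|b_j||b_k||\rho(j-k)|^i .
\]
\end{lemma}
\begin{proof}
Call the sum $F$. The Poincar\'e inequality $\|F-EF\|_p\le C\|DF\|_p$ holds
for Hilbert-valued variables \cite[Section 1.5]{Nu}. Applying it $i$ times
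gives $\|F\|_p\le C\|D^iF\|_p$. Moreover
\[
\|D^iF\|^2\le C\sum_{j,k}|b_j||b_k|\,|\nabla^i\chi(\xi_j)|\,
|\nabla^i\chi(\xi_k)|\,|\rho(j-k)|^i .
\]
Take the $L^{p/2}$ norm of both sides.
\end{proof}

The lemma will be applied coordinatewise to vectors and matrices. We also
note that if $b_k\ge0$, $\sum b_k\le S$ and $\max b_k\le\vartheta S$ with
$0<\vartheta\le1$, then splitting at $|j-k|=1/\vartheta$ gives
\begin{equation}\label{spread}
\sup_j\sum_kb_k|\rho(j-k)|\le CS\vartheta^{2\nu}.
\end{equation}

For martingale differences $d_k$ with conditional variances $\sigma_k^2$ we
use Burkholder's inequalities \cite[Section 2.4]{HH}, in particular
\begin{equation}\label{burk}
\Big\|\sum d_k\Big\|_p\le C\Big\|\sum\sigma_k^2\Big\|_{p/2}^{1/2}
+C\big\|\max|d_k|\big\|_p,\qquad p\ge2 .
\end{equation}
We also need the following form of a theorem of Bolthausen \cite{Bo}.

\begin{proposition}[\cite{Fan}]\label{Pfan}
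If $|d_k|\le\epsilon\le\frac12$ for all $k$ and $\sum_k\sigma_k^2=1$ almost
surely, then
\[
\sup_z\Big|P\Big(\sum_kd_k\le z\Big)-\Phi(z)\Big|\le
C\epsilon|\log\epsilon|,
\]
where $C$ is an absolute constant.
\end{proposition}

\section{Scaling limits of the algorithm}

Put $e_k=x_k-\theta$ and $\zeta_k=Y_k-g(x_k,\xi_k)$. The $\zeta_k$ are
martingale differences, and $Y_k$ and $\zeta_k$ are bounded in every $L^p$.
Write \eqref{RM} as
\begin{equation}\label{rec}
e_{k+1}=(I-\gamma_kA)e_k-\gamma_ku_k,\qquad u_k=Y_k-Ae_k-\pi_k,
\end{equation}
where $\gamma_k\pi_k$ is the correction made by $\Pi$. Thus
$|\pi_k|\le|Y_k|$. Define
\[
\Psi_{n,k}=\prod_{k<j<n}(I-\gamma_jA),\qquad w_{n,k}=\gamma_k\Psi_{n,k},
\qquad(\cW u)_n=\sum_{1\le k<n}w_{n,k}u_k .
\]
Then $e_n=\Psi_{n,0}e_1-(\cW u)_n$.

Let $t_n=\sum_{1\le j<n}\gamma_j$ and $0<c<c_*$. In a suitable norm,
$|I-\gamma A|\le1-c\gamma$ for small $\gamma$. Since also
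$\gamma_k-\gamma_{k+1}\le\gamma_k^2$, we have
\begin{equation}\label{w1}
|\Psi_{n,k}|\le Ce^{-c(t_n-t_k)},\qquad
|w_{n,k+1}-w_{n,k}|\le C\gamma_k^2e^{-c(t_n-t_k)} .
\end{equation}
Furthermore $\gamma_k/\gamma_n\le Ce^{\epsilon(t_n-t_k)}$ for $k\le n$,
with any $\epsilon>0$ if $\beta<1$ and with $\epsilon=1$ if $\beta=1$.
Hence, for $r\ge0$,
\begin{equation}\label{w2}
|w_{n,k}|\gamma_k^r\le C\gamma_n^{1+r}e^{-c\gamma_n(n-k)}\quad(\beta<1),
\qquad |w_{n,k}|\le Cn^{-c}k^{c-1}\quad(\beta=1).
\end{equation}

Call an exponent $r\ge0$ \emph{admissible} if $\beta<1$, or if $\beta=1$
and $r<c_*$. We introduce two classes of random sequences, decreasing in
$r$. The bounds are required uniformly in $1\le l\le\lceil1/\gamma_k\rceil$:
\begin{align*}
v\in\cN^r&\iff\gamma_k\sum_{j=k}^{k+l-1}v_j\prec\gamma_k^r(\gamma_kl)^{1/2},\\
z\in\cC^r&\iff z_k\prec\gamma_k^r\ \text{ and }\
z_{k+l}-z_k\prec\gamma_k^r(\gamma_kl)^{1/2}.
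\end{align*}
On these ranges $\gamma_kl\le2$ and $\gamma_k/2\le\gamma_{k+l}\le\gamma_k$.

\begin{lemma}\label{Lcalc}
\begin{itemize}
\item[(i)] If $v_k\prec\gamma_k^r$, then $v\in\cN^r$. Martingale
differences bounded in every $L^p$ belong to $\cN^{1/2}$. For $\chi$ as in
Lemma \ref{Lgauss}, the sequence $\chi(\xi_k)$ belongs to $\cN^\nu$ if
$i=1$ and to $\cN^\mu$ if $i=2$.
\item[(ii)] If $r$ is admissible and $v\in\cN^r$, then $\cW v\in\cC^r$.
Also $(\Psi_{n,0})_n\in\cC^r$.
\item[(iii)] If $v\in\cN^r$ and $z\in\cC^{r'}$, then
$(v_kz_k)_k\in\cN^{r+r'}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first claim is the triangle inequality. In the other three cases a
sum of $l$ consecutive terms has $L^p$ norm at most $Cl^{1/2}$,
$Cl^{1-\nu}$ and $Cl^{1-\mu}\log(2l)$ respectively, by Burkholder's
inequality and Lemma \ref{Lgauss}. For $r\le\frac12$ we have
$\gamma_kl^{1-r}\le C\gamma_k^r(\gamma_kl)^{1/2}$.

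(ii) Cut the positive integers into consecutive blocks
$[m,m+\lceil1/\gamma_m\rceil)$. Along each block $t_k$ increases by an
amount in $[\frac12,2]$. By \eqref{w1} and summation by parts, the block
starting at $m<n$ contributes at most
$Cn^\epsilon\gamma_m^re^{-c(t_n-t_m)}$ to $\|(\cW v)_n\|_p$. Since $r$ is
admissible, we can choose $c'<c<c_*$ with
$\gamma_m^r\le C\gamma_n^re^{c'(t_n-t_m)}$. Summing a geometric series
gives $z_n:=(\cW v)_n\prec\gamma_n^r$. The bound on increments follows from
$z_{k+l}-z_k=\sum_{j=k}^{k+l-1}\gamma_j(v_j-Az_j)$ and another summation by
parts. The same two steps apply to $\Psi_{n,0}$.

(iii) For an interval $J\subset J_0=[k,k+l)$ put
$\Theta(J)=\gamma_k(\sum_{j\in J}v_j)z_{\min J}$. If $J$ is split into a
left half $J'$ and a right half $J''$, then
\[
\Theta(J')+\Theta(J'')-\Theta(J)
=\gamma_k\Big(\sum_{j\in J''}v_j\Big)(z_{\min J''}-z_{\min J})
\prec\gamma_k^{r+r'}\gamma_k|J|.
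\]
After $O(\log(2l))$ rounds of bisection only singletons remain. Hence
$\gamma_k\sum_{J_0}v_jz_j-\Theta(J_0)\prec\gamma_k^{r+r'}\gamma_kl$.
Finally, $\Theta(J_0)\prec\gamma_k^{r+r'}(\gamma_kl)^{1/2}$.
\end{proof}

Let $g_i(v)=\nabla_x^ig(\theta,v)$ for $i=0,1,2$. We have
$g_0(v)=Gv+\psi(v)$, where $\psi$ has rank at least two. The Gaussian part
of the error and the quadratic correction are
\[
y=-\cW(G\xi),\qquad
Q_k=\bar g_{xm}(y_k,\xi_k)+\tfrac12\bar g_{xx}(y_k,y_k).
\]

\begin{lemma}\label{Lexp}
Suppose that $\nu$ is admissible. Then $e\in\cC^\nu$,
$u-g_0(\xi)-\zeta\in\cN^{2\nu}$, and $e-y\in\cC^r$ for every admissible
$r\le\mu$. If $\nu+\mu$ is admissible, then
\begin{equation}\label{second}
e_n+\cW\big(g_0(\xi)+\zeta+Q\big)_n\prec\gamma_n^{\nu+\mu}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a polynomial rate.} Put
$\chi(x,v)=(x-\theta)\cdot(g(x,v)-h(x))$. The projection does not increase
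the distance to $\theta$, so (A3) gives
\[
|e_{k+1}|^2\le(1-2\kappa\gamma_k)|e_k|^2+\gamma_kv_k,\qquad
v_k=-2\chi(x_k,\xi_k)-2e_k\cdot\zeta_k+\gamma_k|Y_k|^2 .
\]
We claim that $v\in\cN^{\nu/2}$. The last two terms are covered by Lemma
\ref{Lcalc}(i). For the first, cut $[k,k+l)$ into intervals $J$ of length
$\lceil\gamma_k^{-1/2}\rceil$ and one shorter interval $J_*$. Lemma
\ref{Lgauss}, applied on a net of mesh $\gamma_k$ in $\cD$, shows that
$\sup_x|\sum_J\chi(x,\xi_j)|\prec|J|^{1-\nu}$. Also
$x_j-x_{\min J}\prec\gamma_k|J|$ for $j\in J$. Therefore
$\sum_J\chi(x_j,\xi_j)\prec|J|\gamma_k^{\nu/2}$. The sum over $J_*$ is
$\prec|J_*|$, and $\gamma_k|J_*|\le C\gamma_k^{1/4}(\gamma_kl)^{1/2}$. This
proves the claim.

Lemma \ref{Lcalc}(ii), with the scalar $2\kappa$ in place of $A$, now gives
$e_k\prec\gamma_k^{2r}$ for some $r\in(0,\nu]$. Trivially
$e_{k+l}-e_k\prec\gamma_kl$. The geometric mean of the two bounds shows
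that $e\in\cC^r$. Moreover $\pi_k=0$ unless
$|e_k|+\gamma_k|Y_k|\ge\operatorname{dist}(\theta,\partial\cD)$. By
Markov's inequality $\pi_k\prec k^{-p}$ for every $p$, so $\pi$ belongs to
every class $\cN^{r'}$.

\emph{Step 2: the correct rate.} Suppose that $e\in\cC^r$ with
$0<r\le\nu$. By Taylor's formula,
\[
u_k-g_0(\xi_k)-\zeta_k-(g_1(\xi_k)-A)e_k\prec\gamma_k^{2r}.
\]
The function $g_1-A$ has rank at least one, so
$(g_1(\xi)-A)e\in\cN^{\nu+r}$ by Lemma \ref{Lcalc}(iii). Thus
$u-g_0(\xi)-\zeta\in\cN^{2r}$, and $e\in\cC^{\min(\nu,2r)}$ by Lemma
\ref{Lcalc}(ii). After finitely many iterations we reach $r=\nu$. Then
$u-G\xi\in\cN^\mu$, which gives the assertion on $e-y$.

\emph{Step 3: second order.} Let $\nu+\mu$ be admissible. Then
$e,y\in\cC^\nu$ and $e-y\in\cC^\mu$. Up to a term $\prec\gamma_k^{3\nu}$,
the sequence $u-g_0(\xi)-\zeta-Q$ is the sum of
\begin{gather*}
(g_1(\xi)-A)(e-y),\qquad
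\big(g_1(\xi)-A-\bar g_{xm}(\cdot,\xi)\big)y,\\
\tfrac12(g_2(\xi)-\bar g_{xx})(e,e),\qquad
\tfrac12\bar g_{xx}(e-y,e+y).
\end{gather*}
The coefficient of $y$ in the second term has rank at least two. By Lemma
\ref{Lcalc} the third term is in $\cN^{3\nu}\subset\cN^{\nu+\mu}$, and the
other three are in $\cN^{\nu+\mu}$. Lemma \ref{Lcalc}(ii) gives
\eqref{second}.
\end{proof}

To describe the limits, set $k_n(t)=n+\lfloor(t-1)/\gamma_n\rfloor$ and
\[
\mathcal I=\R,\ \ W(t,s)=e^{-(t-s)A}\ \ (\beta<1);\qquad
\mathcal I=(0,\infty),\ \ W(t,s)=s^{-1}(s/t)^A\ \ (\beta=1).
\]
For $\beta=1$ we have $k_n(t)=\lfloor nt\rfloor$. The symbol $\int^t$
denotes integration over $\mathcal I\cap(-\infty,t)$. From now on $B^H$ is
$\Lambda^{1/2}$ times a standard $d'$-dimensional fractional Brownian
motion on $\R$. Define
\begin{gather*}
U_t=-\int^tW(t,s)G\,dB^H_s,\qquad K_0(t,s)=E[U_tU_s^\top],\\
K_1(t,s)=-H(2H-1)\int^tW(t,s')G\Lambda\,|s'-s|^{-2\nu}\,ds' .
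\end{gather*}

\begin{theorem}\label{T1}
Assume (A1)--(A3), and $c_*>1-H$ if $\beta=1$. Then
\[
\big(\gamma_n^{H-1}(x_{k_n(t)}-\theta)\big)_t\Longrightarrow(U_t)_t
\]
in the Skorohod space of every compact subinterval of $\mathcal I$. If
$\beta<1$, then $U$ is the stationary solution of
$dU_t=-AU_t\,dt-G\,dB^H_t$. If $\beta=1$, then
$X_t=(He^{t/H})^{1-H}\,U_{He^{t/H}}$ is the stationary solution of
\[
dX_t=-\alpha X_t\,dt-H^{-H}G\,dY_t^{(1)},\qquad
\alpha=\frac{A-(1-H)I}{H}.
\]
\end{theorem}
\begin{proof}
There is an admissible $r\in(\nu,\mu]$. By Lemma \ref{Lexp} we may
therefore replace $e$ by the Gaussian sequence $y$, uniformly on compact
intervals.

For $s<t$ in $\mathcal I$ we have
$\gamma_n^{-1}w_{k_n(t),k_n(s)}\to W(t,s)$. For fixed $t$, \eqref{w2}
bounds these functions of $s$ by $Ce^{cs/2}$ if $\beta<1$, and by
$Cs^{c-1}$ if $\beta=1$. For $s\ne s'$,
\[
\gamma_n^{-2\nu}\rho(k_n(s)-k_n(s'))\to H(2H-1)\Lambda|s-s'|^{-2\nu},
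\]
with the bound $C|s-s'|^{-2\nu}$. The function $(ss')^{c-1}|s-s'|^{-2\nu}$
is integrable on $(0,1)^2$ when $c>\nu$. Writing sums as integrals of step
functions, we get by dominated convergence
\begin{equation}\label{cov}
\gamma_n^{-2\nu}E[y_{k_n(t)}y_{k_n(s)}^\top]\to K_0(t,s),\qquad
\gamma_n^{-2\nu}E[y_{k_n(t)}\xi_{k_n(s)}^\top]\to K_1(t,s).
\end{equation}
Taking $t=s=1$, we obtain in particular
\begin{equation}\label{ybound}
\|y_k\|_2\le C\gamma_k^\nu,\qquad |EQ_k|\le C\gamma_k^{2\nu}.
\end{equation}
From $y_{k+l}-y_k=-\sum_{j=k}^{k+l-1}\gamma_j(Ay_j+G\xi_j)$ we deduce
$\|y_{k+l}-y_k\|_2\le C\gamma_k^\nu(\gamma_kl)^H$ for bounded $\gamma_kl$.
This gives tightness, and \eqref{cov} identifies the limit.

The equation for $\beta<1$ is immediate. For $\beta=1$ we have
$dU_s=-s^{-1}(AU_s\,ds+G\,dB^H_s)$. Substitute $s=He^{t/H}$, for which
$ds/s=dt/H$ and $s^{-H}=H^{-H}e^{-t}$. This gives the equation for $X$.
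Stationarity follows because $U$ is self-similar with index $H-1$.
\end{proof}

\section{Berry--Ess\'een bounds for the iterates and their average}

In this section we assume (A4), and $c_*>\nu+\frac12$ if $\beta=1$. Then
$\nu+\mu$ is admissible. Fix $\ell\ne0$ in $\R^d$, and
$b\in(\nu+\frac12,1)$ with $b<c_*$ if $\beta=1$. We treat two estimators
$\hat x_n$ together, each with a scale $\tau$ and weights $a_k\in\R^d$,
$1\le k<n$:
\begin{align*}
&\text{last iterate:}&&\hat x_n=x_n,&&\tau=\gamma_n,&&
a_k=-w_{n,k}^\top\ell;\\
&\text{average }(\beta<1)\text{:}&&\hat x_n=\bar x_n=\frac1n\sum_{m\le n}x_m,
&&\tau=\frac1n,&&a_k=-\frac1n\sum_{m=k+1}^nw_{m,k}^\top\ell .
\end{align*}
The relation $\prec$ now refers to $n$. In both cases \eqref{second} gives
\begin{equation}\label{dec}
\ell\cdot(\hat x_n-\theta)-\sum_ka_k\cdot\big(g_0(\xi_k)+\zeta_k+Q_k\big)
\prec\gamma_n^{\nu+\mu}.
\end{equation}
The variance of the linearized recursion is
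\begin{equation}\label{sn}
s_n^2=\Var\Big(\sum_ka_k\cdot g_0(\xi_k)\Big)+v_n,\qquad
v_n=\sum_ka_k^\top\Omega a_k .
\end{equation}

For the last iterate, $\gamma_n^{-1}a_{k_n(s)}\to-W(1,s)^\top\ell$. For the
average, \eqref{w1} gives
$\sum_m|w_{m,k}|\le C\sum_{m>k}\gamma_me^{-c(t_m-t_k)/2}\le C$. Hence
$|a_k|\le C/n$, and $na_{\lfloor ns\rfloor}\to-A^{-\top}\ell$ for $0<s<1$
because $\int_0^\infty e^{-tA}dt=A^{-1}$. These facts and \eqref{w2} give,
in both cases,
\begin{equation}\label{W}
\begin{gathered}
\sum|a_k|\le C,\qquad\max|a_k|\le C\tau^b,\qquad\sum|a_k|^2\asymp\tau,\\
\sum|a_k|^2\gamma_k^{2\nu}\le C\tau\gamma_n^{2\nu},\qquad
\sup_j\sum_k|a_k||\rho(j-k)|\le C\tau^{2\nu}.
\end{gathered}
\end{equation}
For the last bound use \eqref{spread} if $\beta<1$, since then
$\max|a_k|\le C\tau$. If $\beta=1$, the sum is at most
$Cn^{-b}\sum_{k<n}k^{b-1-2\nu}$ by rearrangement, and $b>2\nu$. Splitting
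at $|j-k|=1/\tau$ we also get
\begin{equation}\label{W2}
\sum_{j,k}|a_j||a_k||\rho(j-k)|^2\le
C\tau\sum_{|i|\le1/\tau}|\rho(i)|^2+C\tau^{4\nu}\prec\tau^{2\mu}.
\end{equation}

The first lemma replaces the martingale in \eqref{dec} by a Gaussian
variable. Put $\bar\sigma_k=|\Sigma(\theta,\xi_k)^\top a_k|$ and
$V_n=\sum_k\bar\sigma_k^2$, so that $EV_n=v_n$.

\begin{lemma}\label{Lmart}
We have $\sqrt{V_n}-\sqrt{v_n}\prec\tau^{b+\nu-1/2}$. On an extension of
the probability space there are variables $M_n$ such that
$\sum_ka_k\cdot\zeta_k-M_n\prec\tau^{1/2}\gamma_n^\nu$ and
\[
E\sup_z\big|P(M_n\le z\mid\xi)-P(\sqrt{V_n}\,Z\le z\mid\xi)\big|=o(\tau^\nu).
\]
\end{lemma}
\begin{proof}
Let $T=\tau^{-\epsilon}$ with $0<\epsilon<b-\nu-\frac12$, and
\[
\zeta_k'=\zeta_k1_{\{|\zeta_k|\le T\}}
-E[\zeta_k1_{\{|\zeta_k|\le T\}}\mid\cG_k].
\]
Then $\zeta_k-\zeta_k'\prec n^{-p}$ for every $p$. Let $\sigma_k$ be the
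conditional standard deviation of $a_k\cdot\zeta_k'$ given $\cG_k$. By (A2)
and Lemma \ref{Lexp}, $\sigma_k-\bar\sigma_k\prec|a_k|\gamma_k^\nu$.

Take independent symmetric signs $\varepsilon_k$, independent of everything
else, and add $\varepsilon_1,\dots,\varepsilon_{k-1}$ to $\cG_k$. Define
\[
d_k=\begin{cases}(\bar\sigma_k/\sigma_k)\,a_k\cdot\zeta_k'
&\text{if }\sigma_k>\bar\sigma_k/2,\\
\bar\sigma_k\varepsilon_k&\text{otherwise,}\end{cases}
\qquad M_n=\sum_kd_k .
\]
These are martingale differences with conditional variances exactly
$\bar\sigma_k^2$. In both cases of the definition,
\[
|d_k|\le4T|a_k|+\bar\sigma_k,\qquad
E[(d_k-a_k\cdot\zeta_k')^2\mid\cG_k]\le5(\sigma_k-\bar\sigma_k)^2 .
\]
By \eqref{burk} and \eqref{W},
$\sum a_k\cdot\zeta_k-M_n\prec\tau^{1/2}\gamma_n^\nu+T\tau^b$. The second
term is smaller than the first, since $\tau\le\gamma_n$.

If $\Omega=0$, then $M_n=V_n=0$ and we are done. Otherwise
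$v_n\asymp\tau$. Lemma \ref{Lgauss} gives
\[
\|V_n-v_n\|_p^2\le C\sum_{j,k}|a_j|^2|a_k|^2|\rho(j-k)| .
\]
By \eqref{W} this is $O(\tau^{2b+2\nu})$, which proves the first assertion.
By \eqref{spread} it is also $O(\tau^{2+2\nu(2b-1)})$. Hence the
$\xi$-measurable event
\[
\{V_n\ge v_n/2\}\cap\Big\{\max_{k<n}|\Sigma(\theta,\xi_k)|\le T\Big\}
\]
has probability $1-O(n^{-p})$ for every $p$. On this event apply
Proposition \ref{Pfan} to $d_k/\sqrt{V_n}$, conditionally on $\xi$. The
resulting bound is $CT\tau^{b-1/2}|\log\tau|=o(\tau^\nu)$.
\end{proof}

The second lemma treats the Gaussian functional that remains.

\begin{lemma}\label{Ledge}
Suppose that $s_n\asymp\tau^\nu$. Let $\Xi_n$ belong to the second Wiener
chaos and satisfy $\Xi_n\prec\tau^{2\nu}$. Let $N$ and $J$ be the
components in the first and second chaoses of
\[
S=s_n^{-1}\Big(\sum_ka_k\cdot g_0(\xi_k)+\sqrt{v_n}\,Z+\Xi_n\Big).
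\]
Then $E[JN^2]\prec\tau^\nu$ and, uniformly in $z$,
\[
P(S\le z)=\Phi(z)-\tfrac12E[JN^2]\,(z^2-1)\phi(z)+o(\tau^\nu).
\]
\end{lemma}
\begin{proof}
Write $S=N+R+R'$, where $R=s_n^{-1}\sum a_k\cdot\psi(\xi_k)$ and
$R'=\Xi_n/s_n$. By \eqref{sn}, $EN^2+ER^2=1$. Lemma \ref{Lgauss}, its proof
and \eqref{W2} show that $R$ and $DR$ have $L^2$ norms
$\prec\tau^{\mu-\nu}$. The same then holds for $DL^{-1}R$. The
corresponding norms of $R'$ are $\prec\tau^\nu$. We expand $\br SS$ by
bilinearity. The terms $\br R{R'}$, $\br{R'}R$ and $\br{R'}{R'}$ are
$o(\tau^\nu)$ in $L^1$, because $\mu>\nu$.

\emph{Terms containing $N$ once.} Let $P_t$ be the Ornstein--Uhlenbeck
semigroup on $\R^{d'}$ and $\psi^\sharp=\int_0^\infty e^{-t}P_t\nabla\psi\,dt$.
Then $-DL^{-1}\psi(\xi_k)=\psi^\sharp(\xi_k)D\xi_k$. Both $\nabla\psi$ and
$\psi^\sharp$ have rank at least one and two derivatives of polynomial
growth. With $\eta_k=E[N\xi_k]$,
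\[
\br RN+\br NR=s_n^{-1}\sum_ka_k\cdot(\nabla\psi+\psi^\sharp)(\xi_k)\,\eta_k .
\]
By \eqref{W}, $|\eta_k|\le C\tau^\nu\le Cs_n$. By Lemma \ref{Lgauss}, the
first chaos component of this sum is $\prec\tau^\nu$ and the rest is
$\prec\tau^\mu$. The operator $\langle DN,D\,\cdot\,\rangle$ lowers the
order of a chaos by one. So, up to an error $\prec\tau^\mu$, the four terms
containing $N$ once add up to
\[
\Delta=\tfrac32\langle DN,DJ\rangle .
\]
This variable lies in the first chaos, $\Delta\prec\tau^\nu$, and
integration by parts gives $E[\Delta N]=\frac32E[JN^2]$.

\emph{The term $\br RR$.} We have
\[
\br RR=s_n^{-2}\sum_{j,k}a_j^\top\nabla\psi(\xi_j)\,\rho(j-k)\,
\psi^\sharp(\xi_k)^\top a_k .
\]
Its derivative is the sum of two expressions of the form
$s_n^{-2}\sum_j\Theta_j\cdot D\xi_j$. In the first,
\[
|\Theta_j|\le C|a_j|\,|\nabla^2\psi(\xi_j)|\,|T_j|,\qquad
T_j=\sum_k\rho(j-k)\psi^\sharp(\xi_k)^\top a_k .
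\]
In the second, $\nabla\psi$ and $\psi^\sharp$ are exchanged. For fixed $j$,
the numbers $|a_k||\rho(j-k)|$ have sum $O(\tau^{2\nu})$ and maximum
$O(\tau^b)$, with $b>2\nu$. Lemma \ref{Lgauss} and \eqref{spread} therefore
give $\max_j\|T_j\|_4=o(\tau^{2\nu})$. By the Poincar\'e inequality and
\eqref{W},
\[
\Var\br RR\le s_n^{-4}\,o(\tau^{4\nu})\sum_{j,k}|a_j||a_k||\rho(j-k)|
=o(\tau^{2\nu}).
\]
Since $\br NN=EN^2$ and $E\br RR=ER^2$, we conclude that
\begin{equation}\label{gamma}
E\big|\br SS-1-\Delta\big|=o(\tau^\nu).
\end{equation}

\emph{Conclusion.} Let $N^*=N/\|N\|_2$. Both $\|S-N^*\|_2$ and $1-\|N\|_2$
are $\prec\tau^{\mu-\nu}$. We have
$f_z'(x)=xf_z(x)+1_{\{x\le z\}}-\Phi(z)$, and $N^*$ has a bounded density.
Hence $\|f_z'(S)-f_z'(N^*)\|_2\le C\|S-N^*\|_2^{1/3}$ uniformly in $z$. By
\eqref{stein}, \eqref{gamma} and Gaussian regression,
\[
P(S\le z)-\Phi(z)=-E[f_z'(N^*)\Delta]+o(\tau^\nu)
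=-E[\Delta N]\,\tfrac13(z^2-1)\phi(z)+o(\tau^\nu).
\]
This holds uniformly over all $z$ that are not atoms of $S$, and so over
all $z$ by right continuity.
\end{proof}

We shall use the following consequence of Markov's inequality. Let $r_n$ be
a negative power of $n$, and let $f$ be a polynomial. Then
\begin{equation}\label{pert}
\begin{gathered}
\text{the uniform expansion }P(S_n\le z)=\Phi(z)+r_nf(z)\phi(z)+o(r_n)\\
\text{is unchanged by adding to $S_n$ a term }\prec n^{-\epsilon}r_n,
\ \epsilon>0 .
\end{gathered}
\end{equation}
The constants in the main theorem are $\sigma^2=\ell^\top K_0(1,1)\ell$ and
\begin{align*}
q_0&=-\sigma^{-1}\int^1\ell\cdot W(1,s)\,\mathsf b(s)\,ds,\\
q_2&=-\sigma^{-3}\int^1\ell\cdot W(1,s)\,
\mathcal Q\big(K_0(1,s)^\top\ell,\ K_1(1,s)^\top\ell\big)\,ds,
\end{align*}
where
\[
\mathsf b(s)=\frac12\sum_{i,j}\bar g_{x_ix_j}K_0(s,s)_{ij}
+\sum_{i,j}\bar g_{x_im_j}K_1(s,s)_{ij}.
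\]

\begin{theorem}\label{T2}
Assume (A1)--(A4) and $\sigma>0$. If $\beta=1$, assume also
$c_*>\frac32-H$. Let $s_n$ be given by \eqref{sn} for the last iterate.
Then $s_n\sim\sigma\gamma_n^{1-H}$ and, uniformly in $z\in\R$,
\[
P\big(\ell\cdot(x_n-\theta)\le s_nz\big)=\Phi(z)
-\gamma_n^{1-H}\big(q_0+q_2(z^2-1)\big)\phi(z)+o(\gamma_n^{1-H}).
\]
In particular
\[
\sup_z\big|P\big(\ell\cdot(x_n-\theta)\le s_nz\big)-\Phi(z)\big|
\le Cn^{-\beta(1-H)},
\]
and this order is exact if and only if $(q_0,q_2)\ne(0,0)$.
\end{theorem}
\begin{proof}
By \eqref{W} and \eqref{W2},
$s_n^2-\Var(\ell\cdot y_n)\prec\gamma_n^{2\mu}$. So \eqref{cov} gives
$s_n\sim\sigma\gamma_n^\nu$.

In \eqref{dec} replace $\sum a_k\cdot\zeta_k$ first by $M_n$, then by
$\sqrt{V_n}Z$, and then by $\sqrt{v_n}Z$. The other terms of the sum are
functions of $\xi$. By Lemma \ref{Lmart}, the second replacement therefore
changes the distribution function by $o(\gamma_n^\nu)$. The errors in
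\eqref{dec} and in the other two replacements have exponents $\nu+\mu$,
$\nu+\frac12$ and $b+\nu-\frac12$. All three exceed $2\nu$, so \eqref{pert}
applies after division by $s_n$.

We are left with $S+m_n$. Here $m_n=s_n^{-1}\sum a_k\cdot EQ_k$, and $S$ is
the variable of Lemma \ref{Ledge} with $\Xi_n=\sum a_k\cdot(Q_k-EQ_k)$. We
have $\Xi_n\prec\gamma_n^{2\nu}$, since $Q\in\cN^{2\nu}$ by Lemma
\ref{Lcalc}. Gaussian integration by parts and
$E\nabla^2\psi(\xi_0)=\bar g_{mm}$ give
\[
\tfrac12E[JN^2]=s_n^{-1}\sum_ka_k\cdot
\mathcal Q\big(E[Ny_k],\,E[N\xi_k]\big).
\]
For $k=k_n(s)$, \eqref{cov} shows that
$\gamma_n^{-2\nu}EQ_k\to\mathsf b(s)$ and
\[
\gamma_n^{-\nu}E[Ny_k]\to\sigma^{-1}K_0(1,s)^\top\ell,\qquad
\gamma_n^{-\nu}E[N\xi_k]\to\sigma^{-1}K_1(1,s)^\top\ell .
\]
By \eqref{ybound} and \eqref{W}, the $k$th term in both sums is at most
$C|a_k|\gamma_k^{2\nu}$. After rescaling, \eqref{w2} bounds this by
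$Ce^{cs}$ if $\beta<1$, and by $Cs^{b-1-2\nu}$ if $\beta=1$. Both are
integrable. Hence $\gamma_n^{-\nu}m_n\to q_0$ and
$\frac12\gamma_n^{-\nu}E[JN^2]\to q_2$. Apply Lemma \ref{Ledge} at the
point $z-m_n$.
\end{proof}

If one normalizes by the variance of the limiting fOU of the second kind
instead of $s_n^2$, a transition appears at $H=\frac23$.

\begin{corollary}
In Theorem \ref{T2} let $\beta=1$, and let the coordinates of $\xi$ be
independent standard fractional Gaussian noises. Then
\[
\sup_z\big|P\big(n^{1-H}\ell\cdot(x_n-\theta)\le\sigma z\big)-\Phi(z)\big|
\le Cn^{-\min(1-H,\,2H-1)} .
\]
The order is exact if $\Omega$ is invertible and $(q_0,q_2)\ne(0,0)$.
\end{corollary}
\begin{proof}
Write $\xi_k=B^H_{k+1}-B^H_k$. Since $\Psi_{n,k}=(k/n)^A(I+O(1/k))$, we
have $|w_{n,k}-W(n,s)|\le Cn^{-b}k^{b-2}$ for $s\in[k,k+1]$. Hence
$\|y_n-U_n\|_2\le Cn^{-b}$, while $U_n$ has the law of $n^{-\nu}U_1$. It
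follows that
\[
\vartheta_n:=\frac{n^{2\nu}s_n^2}{\sigma^2}-1
=\frac{n^{2\nu}}{\sigma^2}\Big(\Var\sum_ka_k\cdot\psi(\xi_k)+v_n\Big)
+o(n^{-1/2}).
\]
If $H>\frac23$, then $2\mu>3\nu$, and \eqref{W2} gives
$\vartheta_n=o(n^{-\nu})$. If $H\le\frac23$, then $\rho$ is square
summable. So $\vartheta_n=O(n^{1-2H})$, and $\vartheta_n\asymp n^{1-2H}$ if
$\Omega$ is invertible. Now use Theorem \ref{T2} at the point
$z/\sqrt{1+\vartheta_n}$. This adds the term
$-\frac12\vartheta_nz\phi(z)+o(\vartheta_n)$. Its leading part is odd in
$z$, so it cannot cancel the even term of Theorem \ref{T2}.
\end{proof}

We turn to the average. For $\beta<1$ the function $\mathsf b$ is constant.
Put
\[
\mathsf V=A^{-1}G\Lambda G^\top A^{-\top},\qquad
\bar\sigma^2=\ell^\top\mathsf V\ell,\qquad
\bar q=-\frac{\ell\cdot A^{-1}\mathsf b}{(1-2\beta\nu)\,\bar\sigma}.
\]

\begin{theorem}\label{T3}
Assume (A1)--(A4), $\frac12<\beta<1$ and $\bar\sigma>0$. Let $s_n$ be given
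by \eqref{sn} for the average. Then $s_n\sim\bar\sigma n^{H-1}$ and,
uniformly in $z\in\R$,
\[
P\big(\ell\cdot(\bar x_n-\theta)\le s_nz\big)
=\Phi(z)-\big(\bar q\,\phi(z)+o(1)\big)\,n^{-(2\beta-1)(1-H)} .
\]
\end{theorem}
\begin{proof}
The asymptotics of $s_n$ follow from \eqref{W2} and dominated convergence,
as before.

We first bound the fluctuation of the quadratic term. By \eqref{w2},
$\sum_i|w_{j,i}|\le C$ and $|w_{j,i}|\le C/(j-i)$. Separating the indices
with $|i-k|<|j-k|/2$ from the others, we find
\[
\sum_i|w_{j,i}|(1+|i-k|)^{-2\nu}\le C(1+|j-k|)^{-2\nu}.
\]
So $E[y_j\xi_k^\top]$ and $E[y_jy_k^\top]$ are $O((1+|j-k|)^{-2\nu})$. By
\eqref{spread} and \eqref{ybound} they are also $O(\gamma_j^{2\nu})$ and
$O(\gamma_j^\nu\gamma_k^\nu)$, respectively. Wick's formula, applied
separately to the two terms of $Q_k$, gives
\[
\Var\sum_ka_k\cdot Q_k\le\frac C{n^2}\sum_{j,k<n}
\gamma_j^\nu\gamma_k^\nu(1+|j-k|)^{-2\nu}\le C\gamma_n^{2\nu}n^{-2\nu}.
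\]
By hypercontractivity,
$\sum a_k\cdot(Q_k-EQ_k)\prec\gamma_n^{\nu+\nu/\beta}$.

Let $r_n=n^\nu\gamma_n^{2\nu}=n^{-(2\beta-1)\nu}$. Make the three
replacements from the proof of Theorem \ref{T2}, and also replace $Q_k$ by
$EQ_k$. Since $\tau\le\gamma_n$, all the additive errors are
$\prec\gamma_n^{2\nu+\epsilon}$ for some $\epsilon>0$, so \eqref{pert}
applies. We are left with $S+m_n$, where $S$ is the variable of Lemma
\ref{Ledge} with $\Xi_n=0$. By that lemma,
$\sup_z|P(S\le z)-\Phi(z)|\prec n^{-\nu}$, which is $o(r_n)$ because
$\beta<1$.

Finally, $\gamma_k^{-2\nu}EQ_k\to\mathsf b$ by \eqref{cov}. Hence
\[
\frac{m_n}{r_n}=\frac1{r_ns_n}\sum_ka_k\cdot EQ_k\longrightarrow
-\frac{\ell\cdot A^{-1}\mathsf b}{\bar\sigma}\int_0^1s^{-2\beta\nu}ds
=\bar q .\qedhere
\]
\end{proof}

The constants are nonzero already in the simplest model. Let $d=d'=1$,
$\Lambda>0$ and $Y_k=h(x_k)+\xi_k+Z_k$, with independent standard normal
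variables $Z_k$. Then $\mathsf b(s)=\frac12h''(\theta)EU_s^2$. So
$q_0\ne0$ and $\bar q\ne0$ whenever $h''(\theta)\ne0$.

\section{Efficient estimation of the root}

Let $\omega$ be the probability density on $(0,1)$ proportional to
$(s(1-s))^{1/2-H}$. It is classical, see \cite{NVV}, that for $0<t<1$
\begin{equation}\label{carleman}
H(2H-1)\int_0^1\omega(s)|t-s|^{2H-2}ds=\lambda_H
:=\frac{2H\,\Gamma(H+\frac12)\,\Gamma(3-2H)}{\Gamma(\frac32-H)} .
\end{equation}
Let $\|f\|_H^2$ be the variance of the integral of $f$ over $(0,1)$ against
a standard scalar fractional Brownian motion. If $\int_0^1f=1$, then
\eqref{carleman} gives
\begin{equation}\label{pyth}
\|f\|_H^2=\lambda_H+\|f-\omega\|_H^2 .
\end{equation}
The choice $f=1$ shows that $\lambda_H<1$. Define
\[
\tilde x_n=\sum_{k\le n}\omega_{n,k}x_k,\qquad
\omega_{n,k}\propto\min\Big\{\log n,\ \omega\Big(\frac k{n+1}\Big)\Big\},
\qquad\sum_k\omega_{n,k}=1 .
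\]

For $m\in\R^{d'}$ near $0$, let $E_m$ refer to the model with response
kernel $\mathsf P(x,m+v;\cdot)$. Its mean response is $\bar g(\cdot,m)$. By
the implicit function theorem it has a root $\theta(m)$, with
$\theta(0)=\theta$ and $\nabla\theta(0)=-A^{-1}G$. A \emph{procedure}
chooses $x_1,\dots,x_n\in\cD$ and an estimate $T_n$. Each choice is a
function of the earlier responses and of independent randomness. Its local
asymptotic risk is
\[
\mathcal R(T)=\lim_{M\to\infty}\liminf_{n\to\infty}\
\sup_{|m|\le Mn^{-\nu}}n^{2\nu}E_m\big(\ell\cdot(T_n-\theta(m))\big)^2 .
\]

\begin{theorem}\label{T4}
Assume (A1)--(A3) and $\frac12<\beta<1$.
\begin{itemize}
\item[(i)] The vectors $n^{1-H}(\bar x_n-\theta)$ and
$n^{1-H}(\tilde x_n-\theta)$ converge in law to $N(0,\mathsf V)$ and
$N(0,\lambda_H\mathsf V)$, respectively. Moreover
$\mathcal R(\bar x)=\ell^\top\mathsf V\ell$ and
$\mathcal R(\tilde x)=\lambda_H\ell^\top\mathsf V\ell$.
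\item[(ii)] Suppose in addition that the coordinates of $\xi$ are
independent, with a common spectral density
$|1-e^{i\lambda}|^{1-2H}f_0(\lambda)$, where $f_0$ is continuous and
positive on $[-\pi,\pi]$. Then every procedure satisfies
$\mathcal R(T)\ge\lambda_H\ell^\top\mathsf V\ell$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{rec},
\[
Ae_k+G\xi_k=\frac{e_k-e_{k+1}}{\gamma_k}-\big(\psi(\xi_k)+\zeta_k\big)
-\big(u_k-g_0(\xi_k)-\zeta_k\big).
\]
Sum over $k\le j$, where $j\le n$. The first term contributes
$\prec n^{\beta H}$, by summation by parts and $e_k\prec\gamma_k^\nu$. The
second contributes $\prec n^{1-\mu}$. The third is in $\cN^{2\nu}$ by Lemma
\ref{Lexp}. Summing it over the blocks of Lemma \ref{Lcalc} gives
$\prec n^{1-2\beta\nu}$. The three exponents are less than $H$, so for some
$\epsilon>0$
\[
\max_{j\le n}\Big|\sum_{k\le j}(e_k+A^{-1}G\xi_k)\Big|\prec n^{H-\epsilon}.
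\]
The weights $\omega_{n,k}$ have maximum and total variation
$O(n^{-1}\log n)$. Therefore
\[
\tilde x_n-\theta+A^{-1}G\sum_k\omega_{n,k}\xi_k\prec n^{-\nu-\epsilon}.
\]
By dominated convergence, the covariance of $n^\nu\sum\omega_{n,k}\xi_k$
tends to $\|\omega\|_H^2\Lambda=\lambda_H\Lambda$. For equal weights the
limit is $\Lambda$. This proves convergence in law and of second moments.

For small $m$, (A2) and (A3) hold with constants independent of $m$. For
(A3), use $A+A^\top\ge2\kappa I$ near $\theta$, and continuity away from
$\theta$. All the preceding estimates are thus uniform in small $m$. Since
$\mathsf V$ depends continuously on $m$, the values of $\mathcal R$ follow.

(ii) Here $\Lambda=\Lambda_0I$ with $\Lambda_0>0$. Under $E_m$, any
procedure can be simulated from $(m+\xi_k)_{k\le n}$ and independent
randomness, without knowing $m$. The Fisher information of this Gaussian
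sample is $i_nI$, where $1/i_n$ is the variance of the best linear unbiased
estimator of the mean of one coordinate. For spectral densities of the
stated form, Adenstedt's theorem \cite{Ad} gives
$1/i_n\sim\lambda_H\Lambda_0n^{-2\nu}$.

We may assume that $G^\top A^{-\top}\ell\ne0$. On the segment
$|m|\le Mn^{-\nu}$ in this direction take the squared cosine prior. Its
information is $\pi^2n^{2\nu}/M^2$. The van Trees inequality \cite{GL}
bounds the Bayes risk for $\ell\cdot\theta(m)$ from below by
\[
\frac{(|G^\top A^{-\top}\ell|+o(1))^2}{i_n+\pi^2n^{2\nu}/M^2}.
\]
Multiply by $n^{2\nu}$, let $n\to\infty$, and then let $M\to\infty$.
\end{proof}

Thus, if $\ell^\top\mathsf V\ell>0$, Polyak--Ruppert averaging is
inefficient for every $H>\frac12$. The loss is that of the sample mean, at
most about two percent \cite{ST}. Tuning the gain does not remove it. For
$d=1$, $\beta=1$ and $A>1-H$, the limit variance in Theorem \ref{T1} is
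$\|As^{A-1}\|_H^2\mathsf V$. By \eqref{pyth} it exceeds
$\lambda_H\mathsf V$.

\paragraph{Example: binary responses.} Let $\eta$ be standard fractional
Gaussian noise, let $m_0$ be unknown, and consider the quantile recursion
\[
Y_k=c_0\big(1_{\{m_0+\eta_k\le x_k\}}-p\big),\qquad c_0>0,\quad 0<p<1 .
\]
Here $\theta=m_0+z_p$ with $z_p=\Phi^{-1}(p)$, and we take $\theta$
interior to $\cD$. The spectral density of $\eta$ is bounded below. So, for
small $\varsigma>0$, we may write
$\eta_k=\sqrt{1-\varsigma^2}\,\xi_k+\varsigma Z_k$. The $Z_k$ are
independent standard normal variables, independent of $\xi$, and $\xi$
satisfies (A1) and the condition of Theorem \ref{T4}(ii). Given $\cG_k$,
the indicator is a Bernoulli variable with parameter
$\Phi((x_k-m_0-\sqrt{1-\varsigma^2}\,\xi_k)/\varsigma)$. Since
$\sqrt{\Phi(1-\Phi)}$ is Lipschitz, (A2)--(A4) hold, and
\[
A=c_0\phi(z_p),\qquad G=-\sqrt{1-\varsigma^2}\,A,\qquad
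\Lambda=\frac1{1-\varsigma^2},\qquad\mathsf V=1 .
\]
So $\tilde x_n$, which uses one bit per observation, has the same limit
variance $\lambda_H$ as the maximum likelihood estimator based on the
unquantized data. This is a recursive counterpart of the result of
\cite{Ber} on robust estimators.

In this example $\bar g(x,m)=h(x+Gm/A)$. Hence $q_2$ is a nonzero multiple
of
\[
\phi'(z_p)\int^1W(1,s)\big(AK_0(1,s)+GK_1(1,s)\big)^2ds .
\]
Suppose the integral vanished. The equation for $U$ would then give
$K_0(1,s)=\sigma^2$ for all $s<1$, so $K_1(1,\cdot)$ would be a nonzero
constant there. For $\beta<1$ this is impossible, since $K_1(1,s)\to0$ as
$s\to-\infty$. For $\beta=1$ it would make $As^{A-1}$ a minimizer in
\eqref{pyth}, which is also impossible. The rate in Theorem \ref{T2} is
therefore exact for every quantile other than the median.

\end{document}
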